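\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\Mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Poi}{\mathsf{P}}
\newcommand{\imag}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Dim}{Dim}

\title{A Sharp Sampling Threshold for the Type-III Inverse Nonuniform Discrete Fourier Transform with Random Sample Points and Frequencies}
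\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable recovery of $N$ consecutive Fourier coefficients from independent uniform samples takes on the order of $N\log N$ samples. We show that the logarithm disappears when the frequencies are random too and have density below one. Consider the one-dimensional type-III nonuniform discrete Fourier transform with $M$ sample points in $[0,1]$ and $N$ frequencies in $[0,W]$, all independent and uniform, where $M/W\to\rho>0$ and $N/W\to\nu>0$. We prove that, with probability tending to one, the samples control the $L^2$ norm of every exponential sum with these frequencies up to a constant if and only if $\nu<\min(\rho,1)$. Thus for $\nu<1$ any fixed oversampling ratio $M/N>1$ suffices, even below the Nyquist rate, and no separation of the nodes is needed. As a consequence, if $\nu\ne\rho$ and $\min(\nu,\rho)<1$, then with probability tending to one the least-squares problem, with any Tikhonov parameter or with none, can be solved to accuracy $\varepsilon$ in $N\operatorname{polylog}(N/\varepsilon)$ arithmetic operations. The stability constant is not explicit.
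\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines when the type-III \emph{nonuniform discrete Fourier transform} (NUDFT) with random nodes samples its function space stably. Write $e(u)=\exp(2\pi\imag u)$. The transform evaluates
\begin{equation}\label{eq:f}
f(x)=\sum_{k=1}^N c_k\,e(-\omega_kx)
\end{equation}
at \emph{sample points} $x_1,\dots,x_M\in[0,1]$, where the \emph{frequencies} $\omega_k\in[0,W]$ are real numbers. Its matrix is $\Mat A(j,k)=e(-\omega_kx_j)$. In types I and II one of the two node sets is a grid; in type III neither is. For $W=O(N)$, the nonuniform fast Fourier transform (NUFFT) applies $\Mat A$ and $\Mat A^*$ in quasi-linear time \cite{BMK,DR,RT}. Our concern is the inverse problem.

\begin{problem}[Regularized inverse NUDFT]\label{prob}
Given the nodes, data $\Mat f\in\mathbb C^M$ and $\lambda\ge0$, find the vector $\Mat c_\lambda$ of least norm among the minimizers of $M^{-1}\|\Mat A\Mat c-\Mat f\|^2+\lambda\|\Mat c\|^2$.
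\end{problem}

Wilber, Epperly and Barnett \cite{WEB} gave a superfast least-squares solver for type II. Li and Liu \cite{LL} built a type-III solver on it for frequencies that are perturbed consecutive integers, and later treated type II in two dimensions \cite{LL2}. In \cite{LL} they point to the lack of a conditioning theory for type III. They single out independent uniform sample points and frequencies as an ill-conditioned case, and ask whether the regularized problem can be solved efficiently.

Ill-conditioning has two possible sources. The exponentials may be nearly dependent as functions. This is measured by the Gram matrix
\[
\Mat G(k,l)=\int_0^1e\bigl((\omega_k-\omega_l)x\bigr)\,dx,\qquad \Mat c^*\Mat G\Mat c=\|f\|_{L^2[0,1]}^2 .
\]
Or a function of unit norm may be small at every sample point. We call the sampling \emph{stable} if this does not happen, that is, if $M^{-1}\Mat A^*\Mat A\succeq c\,\Mat G$ with $c>0$ independent of the size of the problem.

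For integer frequencies, $O(N\log N)$ independent uniform samples are stable \cite{BG1,KUV}. For consecutive integers the logarithm is necessary, because a trigonometric polynomial can concentrate in a gap between samples; compare \cite{BG2}. Sets of $(1+\varepsilon)N$ points that are stable, possibly with weights, can be constructed by selecting the points for the given space \cite{BSU,BSS}. This approaches the lower bound $M\ge N$, the finite form of Landau's density condition \cite{Landau}. Deterministic singular value estimates depend on the geometry of the nodes; see \cite{CLZ,SU} for recent work, and \cite{TW} for random Vandermonde matrices.

The closest results with two random node sets concern submatrices of the DFT matrix. Tropp \cite{Tropp} bounded the norm of a submatrix with a small constant fraction of random rows and columns. This gives stability when almost the whole grid is sampled. Farrell \cite{Farrell} found the limiting singular value distribution of such submatrices, which reflects asymptotic freeness \cite{AF}. A limiting distribution does not exclude outlying singular values. Off the grid there are further difficulties, since both node sets contain arbitrarily long gaps and arbitrarily large clusters. We know of no earlier stability theorem for independent continuous nodes with $M$ close to $N$ and $W=O(N)$.

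\subsection{Contributions}

In the \emph{random model}, the $x_j$ are uniform on $[0,1]$, the $\omega_k$ are uniform on $[0,W]$, all are independent, and
\[
W\to\infty,\qquad M/W\to\rho\in(0,\infty),\qquad N/W\to\nu\in(0,\infty).
\]
The Nyquist rate is $\rho=1$. \emph{With high probability} means with probability tending to one.

\begin{theorem}\label{thm:main}
In the random model the following hold.
\begin{enumerate}[(i)]
\item If $\nu<\min(\rho,1)$, there are $c,C>0$, depending only on $\nu$ and $\rho$, such that with high probability
\[
c\,\Mat G\preceq M^{-1}\Mat A^*\Mat A\preceq C(\log N)\,\Mat G .
\]
\item If $\nu\ge\min(\rho,1)$, the smallest eigenvalue of $M^{-1}\Mat G^{-1}\Mat A^*\Mat A$ tends to zero in probability.
\end{enumerate}
\end{theorem}

In case (i), every singular value of $M^{-1/2}\Mat A$ agrees with the corresponding one of $\Mat G^{1/2}$ up to a factor $O(\sqrt{\log N})$. Apart from this factor, all ill-conditioning comes from the frequencies. Since $\Mat G$ has hierarchical low-rank structure, we obtain a solver.

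\begin{theorem}\label{thm:solver}
In the random model, suppose that $\nu\ne\rho$ and $\min(\nu,\rho)<1$. There is a deterministic algorithm with the following property, which holds with high probability over the nodes. For all $\Mat f$, $\lambda\ge0$ and $0<\varepsilon<1/2$, it returns $\Mat c$ with $\|\Mat c-\Mat c_\lambda\|\le\varepsilon\|\Mat f\|$ in $N\operatorname{polylog}(N/\varepsilon)$ operations of exact arithmetic.
\end{theorem}

The normalization $W=N\le M$ used in \cite{LL} lies exactly on the threshold and falls under Theorem~\ref{thm:main}(ii). Theorem~\ref{thm:solver} does not cover it. It does apply as soon as both $W/N$ and $M/N$ exceed one by any fixed margin.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about stationary functions and subspaces generated by a Poisson process. Section~\ref{sec:stab} proves Theorem~\ref{thm:main}, using a polynomial constructed in Appendix~\ref{app}. Section~\ref{sec:solver} gives the solver, and section~\ref{sec:concl} lists open questions.

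\section{Preliminaries}\label{sec:prelim}

In this section $\Gamma$ is a Poisson process of intensity $\gamma$ on a line with variable $y$. The dual variable is $\xi$, and $\hat g(\xi)=\int g(y)e(-y\xi)\,dy$. We write $u(D)$ for the Fourier multiplier with symbol $u(\xi)$. The \emph{spectrum} of a bounded function is the support of its Fourier transform. Throughout, constants may depend on the intensities and on other fixed parameters, but not on $W$.

\subsection{Stationary fields}\label{sec:fields}

A \emph{field} is a continuous function $F=F_\Gamma$ of $y$ that depends measurably on $\Gamma$, is bounded by a deterministic constant, and satisfies $F_{\Gamma+u}=F_\Gamma(\cdot-u)$ almost surely for each $u$. Its mean is constant. Its covariance has the form
\[
\E\,(F(y)-\E F)\overline{(F(0)-\E F)}=\int e(y\xi)k_F(\xi)\,d\xi,\qquad 0\le k_F\in L^1 .
\]
Indeed, the spectral measure of a centered square-integrable function of $\Gamma$ under translations depends continuously, in total variation, on that function. Functions of a bounded part of $\Gamma$ are dense, and they have compactly supported covariances, hence absolutely continuous spectral measures. This also shows that $F(0)\mapsto k_F$ is continuous from $L^2$ to $L^1$. For bounded $u$ put
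\[
K_Fu(\xi)=\int u(\xi+\xi')k_F(\xi')\,d\xi' .
\]
For fixed $F$, the functions $K_Fu$ with $\|u\|_\infty\le1$ are equicontinuous.

Let $F_i$ be finitely many fields of mean one, let $\theta_i\ge0$ with $\sum\theta_i\le1$, and let $u\ge0$ be a constant plus a smooth function of compact support. Then
\begin{equation}\label{eq:var}
Z=\sum_i(1-F_i)\theta_i(D)\quad\text{satisfies}\quad
\E\,Z^*u(D)Z\preceq\Bigl(\sum_i\theta_iK_{F_i}u\Bigr)(D).
\end{equation}
To see this, note that $\E\,\overline{(F-\E F)}\,u(D)(F-\E F)=(K_Fu)(D)$. This is immediate when $u(D)$ is a translation, and follows in general by superposition. By polarization, $\E Z^*u(D)Z$ is the multiplier whose value at $\xi$ is $K_Fu(\xi)$ with $F=\sum_i\theta_i(\xi)F_i$. Now use that $F\mapsto K_Fu(\xi)$ is a nonnegative quadratic form.

The next lemma, a form of the Bloch transform, produces fields from random functions that need not be stationary. A \emph{seed} is a measurable function $g(y;\Gamma)$, continuous in $y$, with a deterministic bound $|g(y;\Gamma)|\le C(1+y^2)^{-1}$.

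\begin{lemma}\label{lem:seed}
For a seed $g$ and $\xi\in\R$, the function
\begin{equation}\label{eq:bloch}
F_\xi(y)=\int e(-\xi(y+u))\,g(y+u;\Gamma+u)\,du
\end{equation}
is a field of mean $\E\hat g(\xi)$. For every bounded measurable $s$,
\begin{equation}\label{eq:planch}
\int K_{F_\xi}s(\xi)\,d\xi=\E\int s\,|\hat g-\E\hat g|^2 .
\end{equation}
If $g$ vanishes on $\Gamma$, so does $F_\xi$. If $g$ has spectrum in a fixed compact interval $J$, then $F_\xi$ has spectrum in $J-\xi$.
\end{lemma}

\begin{proof}
Only \eqref{eq:planch} needs a computation. We may assume $\E g=0$. Both sides integrate $s$ against a positive measure, so it suffices to show that they are finite and equal for $s(\xi)=e(y\xi)$. By Plancherel's theorem in $\xi$ and stationarity, the left side is then
\[
\E\int e(y\xi)F_\xi(y)\overline{F_\xi(0)}\,d\xi
=\E\int g(y+u;\Gamma+u)\overline{g(u;\Gamma+u)}\,du
=\E\int e(y\xi)|\hat g(\xi)|^2\,d\xi .\qedhere
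\]
\end{proof}

\subsection{The dimension of a stationary subspace}

We use the trace per unit length familiar from random operator theory \cite{PF}. Fix a bounded interval $J$ and regard $e_y(\xi)=e(-y\xi)$ as an element of $L^2(J)$, so that $\int|\langle v,e_y\rangle|^2dy=\|v\|^2$. A uniformly bounded random operator $Q_\Gamma$ on $L^2(J)$ is \emph{covariant} if $Q_{\Gamma+u}=e_uQ_\Gamma\overline{e_u}$. Put $\Tr Q=\E\langle Qe_0,e_0\rangle$.

If the orthogonal projection $\Pi_U$ onto a random subspace $U$ is covariant, then $\E\Pi_U$ commutes with all modulations. It is therefore multiplication by a function $p_U$, and we define
\[
\Dim U=\Tr\Pi_U=\int p_U .
\]
For covariant $Q$,
\[
\Tr Q^*Q=\int\E|\langle Qe_0,e_y\rangle|^2dy=\int\E|\langle Qe_{-y},e_0\rangle|^2dy=\Tr QQ^* .
\]
Applying this to the partial isometry in the polar decomposition of $Q\Pi_U$ gives
\begin{equation}\label{eq:ranknull}
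\Dim\overline{QU}=\Dim U-\Dim(U\cap\ker Q).
\end{equation}

\begin{lemma}\label{lem:rank}
For measurable $E\subset J$, the closed span $V_E$ of $\{1_Ee_y:y\in\Gamma\}$ satisfies $\Dim V_E=\min(\gamma,|E|)$.
\end{lemma}

\begin{proof}
Write $d(\gamma)=\Dim V_E$. This function is nondecreasing and at most $|E|$.

For the upper bound, let $\kappa_y=1/|\Gamma\cap[y-1,y+1]|$ and $H=\sum_{y\in\Gamma}\kappa_y(1_Ee_y)(1_Ee_y)^*$. The $\kappa_y$ sum to at most one on each unit interval, so $H$ is uniformly bounded by the Plancherel--P\'olya inequality. The vectors $a_y=\kappa_y^{1/2}(H+\epsilon)^{-1/2}1_Ee_y$ satisfy $\sum a_ya_y^*=H(H+\epsilon)^{-1}\preceq1$, so $\|a_y\|\le1$. With $\E^\circ$ the Palm expectation, Campbell's formula gives
\[
\Tr H(H+\epsilon)^{-1}=\E\sum_{y\in\Gamma}|\langle a_y,e_0\rangle|^2=\gamma\int\E^\circ|\langle a_0,e_{-y}\rangle|^2dy\le\gamma .
\]
Letting $\epsilon\to0$ yields $d(\gamma)\le\gamma$.

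Now suppose $d(\gamma)<|E|$. By ergodicity, $V_E\ne L^2(E)$ almost surely. Hence the analytic function $y\mapsto v_y=(1-\Pi_{V_E})1_Ee_y$ is nonzero almost everywhere, and stationarity gives $v_0\ne0$ almost surely. Put $u_y=v_y/\|v_y\|$ if $\|v_y\|>\epsilon$, and $u_y=0$ otherwise. The operator $H'=\int u_yu_y^*\,dy$ satisfies
\[
H'\preceq\epsilon^{-2},\qquad \Tr H'=\E\|u_0\|^2=\Prob(\|v_0\|>\epsilon).
\]
Add an independent Poisson process $\Gamma'$ of intensity $h$. The vector $w=\sum_{y\in\Gamma'}\langle e_0,u_y\rangle u_y$, where the sum converges in mean square, lies in the new span and is orthogonal to $V_E$. It satisfies $\E\langle w,e_0\rangle=h\Tr H'$ and $\E\|w\|^2=h\Tr H'+h^2\Tr H'^2$. Therefore
\[
d(\gamma+h)-d(\gamma)\ge2\E\langle w,e_0\rangle-\E\|w\|^2\ge(h-h^2\epsilon^{-2})\,\Prob(\|v_0\|>\epsilon).
\]
Let $h\to0$ and then $\epsilon\to0$. The lower right derivative of $d$ is at least one wherever $d<|E|$. Since $d$ is monotone, $d(\gamma)\ge\min(\gamma,|E|)$.
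\end{proof}

\section{Stability of the random type-III NUDFT}\label{sec:stab}

\subsection{Motivations}

Consider first the cyclic group $\Z_n$. Put each point in a sample set $\cX$ with probability $\rho$, and each frequency in a set $\Lambda$ with probability $\nu$. A vector that vanishes on $\cX$ and has spectrum in $\Lambda$ is fixed by both
\[
S=1-\rho^{-1}1_{\cX}\qquad\text{and}\qquad T=1-(1-\nu)^{-1}1_{\Lambda^{\mathrm c}}(D).
\]
These operators have mean zero. Their variances are $\alpha=(1-\rho)/\rho$ and $\beta=\nu/(1-\nu)$, and $\alpha\beta<1$ exactly when $\nu<\rho$. Section~\ref{sec:unc} shows that this inequality rules out a common approximate fixed vector.

Off the grid, $\rho^{-1}1_{\cX}$ must be replaced by a quadrature rule on the sample points, and $(1-\nu)^{-1}1_{\Lambda^{\mathrm c}}$ by a filter of short support that annihilates the frequencies. The obvious choices have too much variance. Section~\ref{sec:weights} shows that the grid values of $\alpha$ and $\beta$ can nevertheless be approached in suitably weighted norms. The endpoints of $[0,1]$ need separate care, which is taken in section~\ref{sec:poly}.

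\subsection{An uncertainty principle for local random operators}\label{sec:unc}

A \emph{system} on a Hilbert space $\cH$ consists of mutually orthogonal projections $(\Pi_i)_{i\in\Z}$ with sum $1$ and independent random elements $(X_i)_{i\in\Z}$. A uniformly bounded random operator $S$ is \emph{$r$-local} if $\Pi_iS\Pi_j$ vanishes for $|i-j|>r$ and depends only on those $X_l$ with $|l-i|\le r$ and $|l-j|\le r$. The adjoint of an $r$-local operator is $r$-local, and a product of two is $2r$-local.

All these objects may depend on $W$. We call $S$ \emph{almost local} if $\|S\|=O(1)$ and, for some fixed $r$, $S$ is within $o(1)$ in norm of an $r$-local operator. Both bounds are deterministic.

\begin{proposition}\label{prop:unc}
Let $(\Pi_i,X_i)$ and $(\Pi'_k,X'_k)$ be independent systems with $\sup_{i,k}\|\Pi_i\Pi'_k\|=o(1/\log W)$. Let $S$ be almost local for the first, and let $T,R$ be almost local for the second. Suppose that
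\[
\E S=\E T=0,\quad \E S^*S\preceq\alpha+o(1),\quad \E T^*T\preceq\beta+o(1),\quad \E R^*R\preceq o(1),
\]
where $\alpha,\beta$ are fixed and $\alpha\beta<1$. Let $\cH_0\subset\cH\oplus\cH$ be a deterministic subspace of dimension at most $W^{O(1)}$. There is $C_0=C_0(\alpha,\beta)$ such that, for each fixed $\epsilon>0$, with high probability
\[
\|h\|\le C_0\bigl(\|h-S^*h\|+\|h-T^*h-R^*h'\|+\epsilon\|h'\|\bigr)\qquad\text{for all }(h,h')\in\cH_0 .
\]
\end{proposition}

The proof first treats random vectors of low degree in the Hoeffding--Efron--Stein decomposition \cite{ES}. On these vectors the two systems behave like the factors of a free product, and $\alpha\beta<1$ is the analogue of a spectral radius condition for a nonbacktracking operator; compare \cite{BC,Lehner}.

\begin{proof}
Errors of norm $o(1)$ can be absorbed in the conclusion. After slightly increasing $\alpha$ and $\beta$, we may thus assume that $S,T,R$ are $r$-local, that $S,T$ are centered, and that the three variances are at most $\alpha$, $\beta$ and $\epsilon^2$.

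The space of square-integrable random vectors in $\cH$ is the orthogonal sum of its Efron--Stein components. These are indexed by the finite sets of variables $X_i,X'_k$. Let $\mathcal L_d$ be the sum of the components indexed by at most $d$ variables. Equivalently, it is the closed span of the vectors that depend on at most $d$ variables. We take $d=O(\log W)$. Norms of random vectors are mean-square norms.

Let $\E_i$ average over the $X_l$ with $|l-i|\le2r$. Then $\Phi=\sum_i\Pi_i\E_i$ is an orthogonal projection. Define $\Phi'$ in the same way for the second system. These projections have two properties.

First, $\Phi Q\Phi=\Phi(\E Q)\Phi$ for every $2r$-local $Q$, and likewise for $\Phi'$. Indeed, $\Pi_iQ\Pi_j$ depends only on variables that both $\E_i$ and $\E_j$ remove.

Second, both projections preserve each component. On a component, $1-\Phi$ acts as the sum of those $\Pi_i$ for which $i$ is within $2r$ of the index of one of its variables $X_l$. Hence on $\mathcal L_d$,
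\begin{equation}\label{eq:overlap}
\|(1-\Phi)(1-\Phi')\|\le(4r+1)\,d\,\sup_{i,k}\|\Pi_i\Pi_k'\|=o(1).
\end{equation}

Let $\psi,\psi'\in\mathcal L_d$, and put $\delta_1=\|\psi-S^*\psi\|$ and $\delta_2=\|\psi-T^*\psi-R^*\psi'\|$. The first property gives $\Phi S\Phi=0$ and $\|S\Phi\psi\|\le\sqrt\alpha\,\|\Phi\psi\|$. From
\[
\|\Phi\psi\|^2=\langle S\Phi\psi,(1-\Phi)\psi\rangle+\langle\Phi\psi,\psi-S^*\psi\rangle
\]
and the corresponding identity for $\Phi'$, we obtain
\[
\|\Phi\psi\|\le\sqrt\alpha\,\|(1-\Phi)\psi\|+\delta_1,\qquad
\|\Phi'\psi\|\le\sqrt\beta\,\|(1-\Phi')\psi\|+\delta_2+\epsilon\|\psi'\| .
\]
By \eqref{eq:overlap},
\[
\|(1-\Phi)\psi\|\le\|\Phi'\psi\|+o(1)\|\psi\|,\qquad \|(1-\Phi')\psi\|\le\|\Phi\psi\|+o(1)\|\psi\| .
\]
Chaining these four inequalities and using $\alpha\beta<1$ gives $c\|\psi\|^2\le\delta_1^2+\delta_2^2+\epsilon^2\|\psi'\|^2$ for large $W$, with $c=c(\alpha,\beta)>0$.

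Let $H$ be the random Hermitian matrix of the form
\[
\|h-S^*h\|^2+\|h-T^*h-R^*h'\|^2+\epsilon^2\|h'\|^2-c\|h\|^2
\]
on $\cH_0$. Choose a constant $C_1\ge\|H\|$ and put $Z=1-H/C_1\succeq0$. We have shown that the compression of $Z$ to $\cH_0$-valued vectors of degree at most $d$ has norm at most one. Multiplication by $Z$ raises the degree by at most $4r+1$. So if $d=k(4r+1)$, the $k$th powers of $Z$ and of its compression agree on deterministic vectors. Summing over an orthonormal basis gives $\E\operatorname{tr}Z^{2k}\le\dim\cH_0$. With $a=\min(c/2,\epsilon^2)$,
\[
\Prob\bigl(\lambda_{\min}(H)\le-a\bigr)\le(1+a/C_1)^{-2k}\dim\cH_0 .
\]
This tends to zero when $k$ is a large multiple of $\log W$. The inequality $H\succeq-a$ implies the proposition.
\end{proof}

\subsection{An annihilating polynomial}\label{sec:poly}

The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:poly}
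Fix $0<\nu<\tau<1$ and let $P\to\infty$ through powers of two. Let $\Gamma$ be Poisson of intensity $\nu$ on $\R/P\Z$, and put $z_\omega=e(\omega/P)$ and $Y=P^{1/8}$. With high probability there are polynomials $p$ and $p_\omega$, $\omega\in\Gamma$, of degree at most $\tau P$ and depending measurably on $\Gamma$, such that:
\begin{enumerate}[(1)]
\item $p(0)=1$, $p(z_\omega)=0$ for $\omega\in\Gamma$, and $|p|\le C$ on the unit circle;
\item $|p(z)|\ge1/C$ for $|z|\le\exp(-2\pi Y/P)$;
\item $p_\omega(z_{\omega'})=\delta_{\omega\omega'}$ for $\omega,\omega'\in\Gamma$, and $|p_\omega|\le\exp(C\log^3P)$ on the unit circle.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:poly}
Let $\Lambda$ be Poisson of intensity $\nu$ on $\R$, with $\nu<\tau<1$, and put $\eta=W^{-1/8}$. With high probability, every sum \eqref{eq:f} with frequencies in $\Lambda\cap[0,W]$ satisfies
\begin{align}
\|\Mat c\|_1&\le\exp(C\log^3W)\,\|f\|_{L^2[0,1]},\label{eq:crude}\\
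\|f\|_{L^2[-2\eta,1+2\eta]}&\le C\,\|f\|_{L^2[\eta,1-\eta]}.\label{eq:bdry}
\end{align}
Moreover, there is a field of mean one that vanishes on $\Lambda$ and has spectrum in $[0,\tau]$.
\end{corollary}

\begin{proof}
Take $W\le P<2W$ and $\Gamma=\Lambda\cap[0,P)$. Put $g=\bar f$, and let $U$ be the shift $Ug(x)=g(x+1/P)$. It multiplies $e(\omega x)$ by $z_\omega$. For a polynomial $q$ of degree at most $\tau P$,
\[
\|q(U)g\|_{L^2[a,b]}\le\max_{|z|=1}|q(z)|\;\|g\|_{L^2[a,b+\tau]} .
\]
Taking $q=p_\omega$ and $[a,b]=[0,1-\tau]$ bounds each coefficient and proves \eqref{eq:crude}.

Next let $B=[-2\eta,\eta]$, and let $U_0$ be the compression of $U$ to $L^2(B)$. It is a nilpotent contraction. Since $p(U)g=0$,
\[
p(U_0)(1_Bg)=-1_B\,p(U)(1_{[\eta,\eta+\tau]}\,g).
\]
Conjugation by $\exp(2\pi Yx)$ turns $U_0$ into $\exp(-2\pi Y/P)U_0$. Property (2) and von Neumann's inequality therefore give $\|p(U_0)^{-1}\|\le C\exp(6\pi Y\eta)=O(1)$. This bounds $f$ on $B$. The function $\overline{f(1-x)}$ has the same frequencies as $f$, so the other endpoint follows too.

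For the last assertion, choose $u$ uniformly in $[0,P)$, construct $p$ from $\Gamma-u$, and put $F^{(P)}(y)=p(e((y-u)/P))$. Put $F^{(P)}=0$ if the construction fails. The periodic pair $(\Gamma,F^{(P)})$ is stationary, $F^{(P)}$ vanishes on $\Gamma$, and $\E F^{(P)}\to1$ because $p(0)=1$. Functions bounded by $C$ with spectrum in $[0,\tau]$ form a convex set that is compact under locally uniform convergence. A subsequential limit in law is thus a stationary pair $(\Lambda,F)$ in which $\Lambda$ is Poisson, $F$ belongs to this set, $F$ vanishes on $\Lambda$, and $\E F=1$. The field $\E[F\mid\Lambda]$ has the required properties.
\end{proof}

\subsection{Weights that recover the grid variances}\label{sec:weights}

Our weights play the role of the diagonal scalings that equalize leverage scores in finite dimensions \cite{Forster}. We obtain them from an alternative of Perron--Frobenius type. In this subsection, functions on an interval are extended by zero.

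\begin{lemma}\label{lem:alt}
Let $I$ be a compact interval and $a>0$. For each $\xi\in I$ let $\cF(\xi)$ be a nonempty set of fields of mean one. Assume that each member of $\cF(\xi)$ also belongs to $\cF(\xi')$ for all $\xi'\in I$ near $\xi$. Then at least one of the following holds.
\begin{enumerate}[(A)]
\item There is a smooth $s>0$ on $I$ such that for each $\xi\in I$ some $F\in\cF(\xi)$ satisfies $K_Fs(\xi)<a\,s(\xi)$.
\item There is a nonzero $s\ge0$ in $L^\infty(I)$ such that for almost every $\xi\in I$ all $F\in\cF(\xi)$ satisfy $K_Fs(\xi)\ge a\,s(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By separability we can list triples $(F_i,C_i,O_i)$, $i\ge1$, with the following properties. The set $C_i\subset I$ is closed, $O_i\supset C_i$ is open in $I$, and $F_i\in\cF(\xi)$ for $\xi\in O_i$. For each $\xi$, the $F_i$ with $\xi\in C_i$ are dense in $\cF(\xi)$ in mean square. Finally, $C_1,\dots,C_{n_0}$ cover $I$ for some $n_0$. For $n\ge n_0$ define
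\[
\mathcal R_ns(\xi)=\min\{K_{F_i}s(\xi):i\le n,\ \xi\in C_i\},
\]
and define $\mathcal R_n^\circ$ in the same way with $O_i$ in place of $C_i$. For bounded $s$, the function $\mathcal R_ns$ is lower semicontinuous, $\mathcal R_n^\circ s$ is upper semicontinuous, and $\mathcal R_n^\circ s\le\mathcal R_ns$. The sequence $s_0=1$, $s_{j+1}=1+\mathcal R_ns_j/a$ is nondecreasing.

Suppose that it is uniformly bounded for some $n$. Its limit satisfies $s_\infty=1+\mathcal R_ns_\infty/a$. Thus $s_\infty$ is lower semicontinuous and strictly larger than the upper semicontinuous function $\mathcal R_n^\circ s_\infty/a$. Near each point some constant lies strictly between the two, so a partition of unity gives a smooth $s$ strictly between them. Then $\mathcal R_n^\circ s\le\mathcal R_n^\circ s_\infty<as$, which is (A).

Otherwise, for each $n$ we can normalize an iterate to obtain $\sigma_n\ge0$ with $\sup\sigma_n=1$ and $\sigma_n\le1/n+\mathcal R_n\sigma_n/a$. Pass to a subsequence with weak-$*$ limit $s$ in $L^\infty$. By equicontinuity, $K_{F_i}\sigma_n\to K_{F_i}s$ uniformly on $I$ for each $i$. If $s=0$, the indices $i\le n_0$ force $\sup\sigma_n\to0$. Hence $s\ne0$. Also $as\le K_{F_i}s$ almost everywhere on $C_i$ for every $i$, and density gives (B).
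\end{proof}

A \emph{quadrature} is a field of the form
\[
F(y)=\sum_{y'\in\Gamma}w(y')\,\varphi(y-y').
\]
Here $\varphi$ is a Schwartz function with $\hat\varphi=1$ on $[-4,4]$, the weight $w(y')$ depends only on the points of $\Gamma$ within a fixed distance of $y'$, and the sum of $|w|$ over any unit interval has a deterministic bound.

A \emph{filter at $\xi\in[0,1]$} is a field that vanishes on $\Gamma$ and has spectrum in a deterministic compact set $\Sigma$ such that $\xi'+\Sigma\subset[0,1]$ for all $\xi'\in[0,1]$ near $\xi$.

\begin{proposition}\label{prop:weights}
Alternative (A) holds in each of the following cases.
\begin{enumerate}[(a)]
\item $\Gamma$ has intensity $\rho$, the interval $I\subset[-2,2]$ has length $|I|>\rho$, $\cF(\xi)$ consists of the quadratures of mean one, and $a>(|I|-\rho)/\rho$.
\item $\Gamma$ has intensity $\nu<1$, $I=[0,1]$, $\cF(\xi)$ consists of the filters at $\xi$ of mean one, and $a>\nu/(1-\nu)$.
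\end{enumerate}
\end{proposition}

\begin{proof}
Call a seed \emph{admissible} if $F_\xi/\E F_\xi\in\cF(\xi)$ whenever $\xi\in I$ and $\E F_\xi\ne0$. If $s$ is as in (B), then \eqref{eq:planch} shows that $v=\sqrt s\,\hat g$ satisfies
\[
\E\|v\|^2\ge(1+a)\|\E v\|^2
\]
for every admissible seed $g$. Suppose that $U\subset L^2(E)$ is a covariant subspace and that $\Pi_Ue_0$ is a mean-square limit of such vectors $v$. Since $\E\|\Pi_Ue_0\|^2=\Dim U$ and $\E\Pi_Ue_0=p_U$, we get $\Dim U\ge(1+a)\int_Ep_U^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dimbound}
\Dim U\le|E|/(1+a).
\end{equation}
We contradict \eqref{eq:dimbound} in both cases, after checking that the sets $\cF(\xi)$ are nonempty.

(a) Giving a suitable constant weight to the points with no neighbor within distance one defines a quadrature of mean one. Let $s$ be as in (B), $E=\{s>0\}$ and $U=\overline{\sqrt s\,V_E}$. By \eqref{eq:ranknull} and Lemma~\ref{lem:rank},
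\[
\Dim U=\min(\rho,|E|)\ge\rho|E|/|I|>|E|/(1+a).
\]
To approximate $\Pi_Ue_0$, project $e_0$ onto the span of the $\sqrt s\,e_{y'}$ with $y'\in\Gamma\cap[-L,L]$. Let $c(y';\Gamma)$ be the coefficients, with $c=0$ outside $[-L,L]$. Set them all to zero if $\sum|c|>L'$. The resulting vectors converge as $L'\to\infty$ and then $L\to\infty$. They equal $\sqrt s\,\hat g$ for the seed $g=\sum c(y';\Gamma)\varphi(\cdot-y')$, where $\varphi$ is Schwartz with $\hat\varphi=1$ on $[-6,6]$. This seed is admissible, because \eqref{eq:bloch} is a quadrature with kernel $e(-\xi y)\varphi(y)$ and weights
\[
w(y')=\int e(-\xi(y'+u))\,c(y'+u;\Gamma+u)\,du .
\]
These weights have range of dependence $2L$ and sum in modulus to at most $(2L+1)L'$ on a unit interval.

(b) Let $J=[\delta,1-\delta]$ with $|J|>\nu$. For $E\subset J$ let $Z_E=L^2(E)\ominus V_E$. This is the space of $\hat g\in L^2(E)$ for which $g$ vanishes on $\Gamma$, and $\Dim Z_E=(|E|-\nu)_+$. For any bounded $s\ge0$ put $E=\{s>0\}\cap J$ and $U=\overline{\sqrt s\,Z_J}$. By \eqref{eq:ranknull},
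\begin{equation}\label{eq:dimZ}
\Dim U=\Dim Z_J-\Dim Z_{J\setminus E}=\min(|E|,|J|-\nu)\ge(1-\nu/|J|)\,|E| .
\end{equation}
Write $\Pi$ for the projection onto $Z_J$. The vector $\hat g_0=\Pi\sqrt s\,(\sqrt s\,\Pi\sqrt s+\epsilon)^{-1}e_0$ lies in $Z_J$ and has deterministically bounded norm, and $\sqrt s\,\hat g_0\to\Pi_Ue_0$ as $\epsilon\to0$. Multiply $g_0(y)$ by $\varphi(\epsilon'y)$, where $\varphi$ is Schwartz with compact spectrum and $\varphi(0)=1$. For small $\epsilon'$ this gives a seed close to $g_0$ that vanishes on $\Gamma$ and has spectrum in $[\delta/2,1-\delta/2]$. By Lemma~\ref{lem:seed}, its field $F_\xi$ is a filter at each point of $[0,1]$ at distance less than $\delta/2$ from $\xi$. So the seed is admissible, and $\Pi_Ue_0$ is a limit of the required form.

To see that $\cF(\xi_0)\ne\emptyset$ for $0<\xi_0<1$, choose $\delta$ so that $\xi_0$ is interior to $J$. Apply the last paragraph to $s=1_E$, where $E\subset J$ is an interval around $\xi_0$ of radius less than $\delta/2$. Since $p_U\ne0$ by \eqref{eq:dimZ}, one of these seeds has $\E\hat g(\xi)\ne0$ at some $\xi\in E$. Then $F_\xi/\E F_\xi\in\cF(\xi_0)$. At $\xi_0=0$ use the field of Corollary~\ref{cor:poly}, and at $\xi_0=1$ use its complex conjugate.

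Finally let $s$ be as in (B). For small $\delta$ we have $|E|>0$ and $1-\nu/|J|>1/(1+a)$. Then \eqref{eq:dimZ} contradicts \eqref{eq:dimbound}.
\end{proof}

\subsection{Proof of stability}\label{sec:proof}

We now prove Theorem~\ref{thm:main}(i).

\paragraph{Reduction to Poisson processes.}
Choose $\nu<\nu'<\rho'<\min(\rho,1)$. Let $\Lambda$ and $\cX$ be independent Poisson processes on $\R$ of intensities $\nu'$ and $\rho'W$. We can couple them with the nodes so that, with high probability, $\Lambda$ contains all the $\omega_k$ and each point of $\cX\cap[0,1]$ is one of the $x_j$. Let $f$ have frequencies in $\Lambda\cap[0,W]$ and $\|f\|_{L^2[0,1]}=1$. For the lower bound it suffices to bound
\[
m(f)=\Bigl(W^{-1}\sum_{x\in\cX\cap[0,1]}|f(x)|^2\Bigr)^{1/2}
\]
below by a constant. We work on the event of Corollary~\ref{cor:poly}, and all estimates are uniform in $f$. Since $\nu'<\rho'$, we can choose $0<\delta<1/4$ and
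\[
\alpha>\frac{1+4\delta-\rho'}{\rho'},\qquad\beta>\frac{\nu'}{1-\nu'},\qquad\alpha\beta<1 .
\]

\paragraph{The two systems.}
Let $\cH=L^2(\R,dx)$, and let $u(\Omega)$ be the operator that multiplies $e(-\omega x)$ by $u(\omega)$. Section~\ref{sec:fields} applies in two ways. For the sample points, $(y,\xi)=(-Wx,\omega/W)$ and $\Gamma=-W\cX$. For the frequencies, $(y,\xi)=(\omega,x)$ and $\Gamma=\Lambda$.

In each case divide the $y$-axis into blocks of length $\ell=W^{1/4}$. The projections onto the blocks and the restrictions of $\Gamma$ to them form a system. Computing Hilbert--Schmidt norms gives $\|\Pi_i\Pi'_k\|\le\ell/\sqrt W=W^{-1/4}$.

\paragraph{Cutoffs.}
Recall that $\eta=W^{-1/8}$. Choose smooth functions $\zeta,\zeta_1,\zeta_2$ with values in $[0,1]$ as follows:
\begin{itemize}
\item $\zeta=1$ on $[\eta,1-\eta]$, and $\zeta=0$ outside $[0,1]$;
\item $\zeta_1=1$ on $[-\eta,1+\eta]$, and $\zeta_1=0$ outside $[-2\eta,1+2\eta]$;
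\item $\zeta_2=1$ within $2\eta$ of $\{0,1\}$, and $\zeta_2=0$ at distance more than $3\eta$.
\end{itemize}
We obtain them by mollifying indicators at scale $\eta$ with a bump whose Fourier transform is $O(\exp(-|u|^{1/2}))$ \cite{Ingham}. Put $h_0=\zeta f$ and $h_1=(\zeta_1-\zeta)f$, so that $h_1=\zeta_2h_1$. By \eqref{eq:bdry},
\begin{equation}\label{eq:hnorm}
\|h_0\|\ge1/C,\qquad\|h_1\|\le C .
\end{equation}
By \eqref{eq:crude}, the parts of $\zeta f$ and $\zeta_1f$ with frequencies outside $[-\delta W,(1+\delta)W]$ have $H^1$ norm $O(W^{-10})$.

\paragraph{The operator built from the sample points.}
Apply Proposition~\ref{prop:weights}(a) with $I=[-2\delta,1+2\delta]$ and $a=\alpha$, and call the weight $t$. By compactness there are finitely many quadratures $F_i$ of mean one and smooth $\theta_i\ge0$ supported in $I$ such that $K_{F_i}(1_It)\le\alpha t$ on the support of $\theta_i$. We can arrange that $b=\sum\theta_i$ is at most one and equals one on $[-\delta,1+\delta]$. Extend $t$ to a smooth positive function that equals one outside a compact set. With $D=\Omega/W$, put
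\[
S_0=\sum_ib(D)(1-F_i)\theta_i(D),\qquad S=t(D)^{1/2}S_0\,t(D)^{-1/2}.
\]
Truncating the Schwartz kernels at distance $\ell$ shows that $S$ is almost local for the first system. We have $\E S=0$, and $\E S^*S\preceq\alpha$ by \eqref{eq:var}.

Since $b(D)^2h_0=h_0+o(1)$,
\[
h_0-S_0^*h_0=\sum_i\theta_i(D)\overline{F_i}\,b(D)h_0+o(1).
\]
The kernel of $F_i$ has Fourier transform one on $I-I$. So in this formula $F_i$ may be replaced by the measure $\sum w_i(y')\delta_{y'}$. Its total variation on unit intervals is bounded. By the Cauchy--Schwarz inequality, the squared norm in $\cH$ of the $i$th term is at most $CW^{-1}\sum|w_i(y')|\,|(b(D)h_0)(y')|^2$. The $H^1$ estimate above lets us replace $b(D)h_0$ by $h_0$ here. Therefore
\begin{equation}\label{eq:Seq}
\|h_0-S_0^*h_0\|\le C\,m(f)+o(1).
\end{equation}

\paragraph{The operator built from the frequencies.}
Apply Proposition~\ref{prop:weights}(b) with $a=\beta$. Call the weight $s$ and extend it as we extended $t$. There are finitely many fields $H_i$ of mean one and smooth compactly supported $\vartheta_i\ge0$ with $\sum\vartheta_i=1$ on $[0,1]$, with the following property. At each $x\in[0,1]$ in the support of $\vartheta_i$, the field $H_i$ is a filter and $K_{H_i}s(x)\le\beta s(x)$. The extension of $s$ does not affect this inequality, by the definition of a filter.

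A filter may depend on all of $\Lambda$, so we localize it. Take $\phi\ge0$ with integral one, spectrum in $[-1,1]$ and $\phi(u)=O(\exp(-|u|^{1/2}))$. Let $\phi_k$ be the convolution of $\eta\phi(\eta\,\cdot)$ with the indicator of the $k$th block, so that $\sum_k\phi_k=1$. Let $B_k$ be the union of this block and its two neighbors, and put
\[
\widetilde H_i=\sum_k\phi_k\,\E[H_i\mid\Lambda\cap B_k].
\]
This function is bounded and has mean one. Its spectrum lies within $\eta$ of the set $\Sigma$ belonging to $H_i$. At any point $\omega$, the terms with $\omega\notin B_k$ have total size $O(\exp(-cW^{1/16}))$. This has two consequences. First, $\widetilde H_i(\Omega)$ is almost local for the second system. Second, since $\E[H_i\mid\Lambda\cap B_k]$ vanishes on $\Lambda\cap B_k$,
\begin{equation}\label{eq:tiny}
\sup_{\omega\in\Lambda}|\widetilde H_i(\omega)|\le C\exp(-cW^{1/16}).
\end{equation}
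Moreover, the indices $k$ with $B_k\supset[\omega-\ell/2,\omega+\ell/2]$ carry total weight $1-o(1)$ at $\omega$. Stationarity and martingale convergence give
\begin{equation}\label{eq:ms}
\sup_\omega\E|\widetilde H_i(\omega)-H_i(\omega)|^2\to0 .
\end{equation}

Define
\[
T_0=\sum_i\bigl(1-\widetilde H_i(\Omega)\bigr)\vartheta_i\zeta,\qquad T=s^{1/2}T_0s^{-1/2},\qquad R=\zeta_2T_0s^{-1/2}.
\]
The functions of $x$ in these formulas have Lipschitz constants $O(1/\eta)$. They are therefore within $O(1/(\eta\ell))=o(1)$ of functions with spectrum in $[-\ell,\ell]$. Hence $T$ and $R$ are almost local, and $\E T=0$. By \eqref{eq:ms}, replacing $\widetilde H_i$ by $H_i$ changes $\E T^*T$ and $\E R^*R$ by $o(1)$ in norm. So \eqref{eq:var} gives
\[
\E T^*T\preceq\beta+o(1),\qquad \E R^*R\preceq C\max_i\|K_{H_i}(\zeta_2^2)\|_\infty+o(1)=o(1).
\]
The last step holds because $k_{H_i}\in L^1$ and the support of $\zeta_2$ has measure at most $12\eta$.

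For $v\in\cH$, the function $v_i=\widetilde H_i(\Omega)\vartheta_i\zeta v$ is supported in $[-\eta,1+\eta]$, where $\zeta_1=1$. Hence
\[
\langle v_i,\zeta_1f\rangle=\sum_k\bar c_k\,\widetilde H_i(\omega_k)\int(\vartheta_i\zeta v)(x)\,e(\omega_kx)\,dx=o(1)\|v\|
\]
by \eqref{eq:crude} and \eqref{eq:tiny}. Summing over $i$, and using $\sum\vartheta_i\zeta=\zeta=\zeta\zeta_1$, we obtain
\begin{equation}\label{eq:Teq}
\|h_0-T_0^*(h_0+h_1)\|=o(1).
\end{equation}

\paragraph{The lower bound.}
Put $h=s^{-1/2}t(D)^{-1/2}h_0$ and $h'=t(D)^{-1/2}h_1$. Each multiplier in $D$ used above is a constant plus a convolution with a Schwartz kernel at scale $1/W$ in $x$. Its commutator with any of $s^{\pm1/2}$, $\vartheta_i$, $\zeta$, $\zeta_2$ thus has norm $O(1/(\eta W))$. Also $s^{-1/2}$ commutes with $F_i$, and $t(D)$ commutes with $\widetilde H_i(\Omega)$. Therefore \eqref{eq:Seq} and \eqref{eq:Teq} become
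\[
\|h-S^*h\|\le C\,m(f)+o(1),\qquad\|h-T^*h-R^*h'\|=o(1).
\]
The pair $(h,h')$ is the image of $f$ under a deterministic linear map of bounded norm on $L^2[-1,2]$. Let $\cH_0$ be the image of the polynomials of degree at most $W^2$. By Taylor's theorem and \eqref{eq:crude}, $(h,h')$ is within $o(1)$ of $\cH_0$. Proposition~\ref{prop:unc} and \eqref{eq:hnorm} now give, with high probability and for all $f$ at once,
\[
1\le C\bigl(m(f)+\epsilon\bigr)+o(1),
\]
where $C$ does not depend on $\epsilon$. Choosing $\epsilon=1/(2C)$ proves the lower bound.

\paragraph{The upper bound.}
With high probability each interval of length $1/W$ contains $O(\log N)$ of the $x_j$. The function $g=\zeta_1f$ satisfies $\|g\|\le C$ and $\|g'\|\le CW$. The Sobolev inequality on consecutive intervals of length $1/W$ gives
\[
\sum_j|f(x_j)|^2\le C(\log N)\bigl(W\|g\|^2+W^{-1}\|g'\|^2\bigr)\le CW\log N .
\]
This completes the proof of Theorem~\ref{thm:main}(i).\qed

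\subsection{Sharpness of the threshold}

We prove Theorem~\ref{thm:main}(ii). The eigenvalue in question is the minimum of $M^{-1}\sum_j|f(x_j)|^2$ over unit vectors $f$ in the span $V\subset L^2[0,1]$ of the $e(-\omega_kx)$.

Suppose $\rho\le\nu$. Using only the frequencies and the first $\min(M,N-1)$ sample points, choose a unit vector $f\in V$ that vanishes at these points. The other sample points are independent of $f$, so
\[
\E\,M^{-1}\sum_j|f(x_j)|^2=(M-N+1)_+/M\to0 .
\]

Suppose $\nu\ge1$ and fix $0<\epsilon<1/2$. With high probability the frequencies contain a Poisson process of intensity $1-\epsilon^2$ on $[0,W]$, and the sample points are contained in an independent one of intensity $2\rho W$. We may replace the nodes by these processes. By Lemma~\ref{lem:rank} with $E=[0,1]$ and stationarity, there is $L$ such that
\[
\E\operatorname{dist}(e(-kx),V)^2\le2\epsilon^2\qquad\text{for }L\le k\le W-L .
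\]
Put $n=\lfloor W\rfloor$. The normalized Dirichlet kernels $\chi_i$ centered at $i/n$ form an orthonormal basis of the span of $e(-kx)$, $0\le k<n$. Hence $\E\sum_i\operatorname{dist}(\chi_i,V)^2\le3\epsilon^2n$ for large $W$. With probability at least $1-6\epsilon$, at least half of the $\chi_i$ have $\operatorname{dist}(\chi_i,V)^2\le\epsilon$.

Condition on such frequencies. The squared norm of $\chi_i$ outside the arc of $\R/\Z$ of radius $1/(\epsilon n)$ about $i/n$ is at most $\epsilon$. Among the good indices choose $c\epsilon n$ with disjoint arcs, and take the first whose arc contains no sample point. It exists with high probability. Given this index $i$, the mean density of sample points is zero on its arc and at most $CW$ elsewhere, with $C$ depending only on $\rho$. The projection $f$ of $\chi_i$ onto $V$ has squared norm at least $1/2$, of which at most $4\epsilon$ lies outside the arc. So the conditional mean of $M^{-1}\sum_j|f(x_j)|^2$ is $O(\epsilon)$. Markov's inequality finishes the proof, since $\epsilon$ is arbitrary.\qed

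\section{A superfast solver for the regularized problem}\label{sec:solver}

This section proves Theorem~\ref{thm:solver}. The weights, quadratures and filters above are used only in the analysis, and the algorithm does not compute them.

\subsection{Algorithm}

Assume first that $\nu<\min(\rho,1)$. By Theorem~\ref{thm:main}, the preconditioner $\Mat G+\lambda\Mat I$ gives the normal equations a condition number $O(\log N)$, simultaneously for all $\lambda\ge0$. Algorithm~\ref{alg} applies this preconditioner by a direct method.

\begin{algorithm}[ht]
\caption{Solver for Problem~\ref{prob} when $\nu<\min(\rho,1)$.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Nodes, data $\Mat f$, parameter $\lambda\ge0$, accuracy $\varepsilon$.
\ENSURE An approximation of $\Mat c_\lambda$.
\STATE Set $\varepsilon_0=\varepsilon\exp(-\log^4N)$.
\STATE Set up a NUFFT matrix $\widetilde{\Mat A}$ with $\|\widetilde{\Mat A}-\Mat A\|\le\varepsilon_0$.
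\STATE Construct a Hermitian matrix $\widetilde{\Mat G}$ with hierarchically low-rank off-diagonal blocks and $\|\widetilde{\Mat G}-\Mat G\|\le\varepsilon_0$.
\STATE Factorize $\widetilde{\Mat G}+\lambda\Mat I$.
\STATE Starting from zero, run $\lceil\log N\log(1/\varepsilon_0)\rceil$ steps of conjugate gradients with this preconditioner on $(M^{-1}\widetilde{\Mat A}^*\widetilde{\Mat A}+\lambda\Mat I)\Mat c=M^{-1}\widetilde{\Mat A}^*\Mat f$.
\end{algorithmic}
\end{algorithm}

For step 3, bisect $[0,W]$ recursively down to length at most one. Consider the block coupling the two halves of an interval with midpoint $m$. Its entries are
\[
\frac{e(\omega_k)e(-\omega_l)-1}{2\pi\imag(\omega_k-\omega_l)},\qquad\omega_l\le m<\omega_k .
\]
With high probability each unit interval contains $O(\log N)$ frequencies, so we keep the rows with $\omega_k<m+1$ exactly. For the rows with $\omega_k-m\in[2^j,2^{j+1})$, expand $1/(\omega_k-\omega_l)$ in powers of $\omega_k-m-3\cdot2^{j-1}$. The series has ratio at most $1/3$. This gives explicit factors of rank $r=O(\log N\log(1/\varepsilon_0))$.

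If instead $\rho<\min(\nu,1)$, note that $\Mat A^{\top}$ follows the random model with sample points $\omega_k/W$ and frequencies $Wx_j$. Thus $\nu$ and $\rho$ are exchanged. We solve $(\Mat A\Mat A^*+M\lambda\Mat I)\Mat z=\Mat f$ in the same way and return $\widetilde{\Mat A}^*\Mat z$.

\subsection{Complexities}

Since $W=O(N)$, each application of $\widetilde{\Mat A}$ or its adjoint costs $N\operatorname{polylog}(N/\varepsilon)$ operations \cite{RT}. By \eqref{eq:crude}, $\lambda_{\min}(\Mat G)\ge\exp(-C\log^3N)$, which is much larger than $\varepsilon_0$. Hence $\widetilde{\Mat G}+\lambda\Mat I$ and all its diagonal blocks are positive definite. The recursive Sherman--Morrison--Woodbury factorization \cite{AD} then costs $O(Nr^2\log^2N)$ operations, and each solve with it costs no more.

The perturbed preconditioned system still has condition number $O(\log N)$. So for large $N$, step 5 reduces the error in the energy norm by the factor $\varepsilon_0$. The inverses of the exact and perturbed normal matrices have norm at most $\exp(C\log^3N)$, uniformly in $\lambda$. The total error is therefore at most $\varepsilon_0\exp(C'\log^3N)\|\Mat f\|\le\varepsilon\|\Mat f\|$. The same estimates hold in the transposed case. This proves Theorem~\ref{thm:solver}.\qed

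\section{Conclusions and future work}\label{sec:concl}

For independent uniform nodes with $M$, $N$ and $W$ proportional, the type-III NUDFT samples its function space stably exactly when the frequency density is below both the sample density and one. In that regime and its transpose, regularized and unregularized least squares take quasi-linear time. The results are asymptotic, and we have not tested the algorithm numerically. Three questions remain open.
\begin{itemize}
\item The constant $c$ comes from a compactness argument. How does it behave as $\nu$ approaches $\min(\rho,1)$?
\item For $\nu\ge1$ the Gram matrix is no longer spectrally equivalent to the normal matrix from below. A preconditioner for that range should presumably account for the gaps between sample points as well.
\item Proposition~\ref{prop:unc} and Lemmas~\ref{lem:rank} and~\ref{lem:alt} have natural analogues in higher dimensions, but Lemma~\ref{lem:poly} is one-dimensional. Does the same threshold hold on a cube?
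\end{itemize}

\appendix
\section{Construction of the annihilating polynomial}\label{app}

We prove Lemma~\ref{lem:poly}. Each point of $\Gamma$ is smeared into a Poisson kernel, wide enough that the total density stays below $\tau$. The remaining density is then filled with auxiliary zeros. Such constructions are classical in connection with the Beurling--Malliavin multiplier theorem \cite{BM}. Here we need constants independent of $P$.

\paragraph{Choice of widths.}
Choose $\theta_0>\nu$, $\theta_j=\theta/j^2$ for $j\ge1$, and $K\ge1$ so that $\tau_1=(1+1/K)\sum_{j\ge0}\theta_j<\tau$. Let $\ell_j=2^j\ell_0$, where $\ell_0$ is a large fixed power of two. Put $\Gamma_0=\Gamma$. Let $\Gamma_{j+1}$ consist of the points of $\Gamma_j$ whose dyadic interval of length $\ell_j$ contains more than $\theta_j\ell_j$ points of $\Gamma_j$. Give each $\omega\in\Gamma_j\setminus\Gamma_{j+1}$ the width $y_\omega=K\ell_j$.

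Let $n_j$ and $n_j'$ count the points of $\Gamma_j$ and $\Gamma_{j+1}$ in one dyadic interval of length $\ell_j$. Then $n_j'=n_j1_{\{n_j>\theta_j\ell_j\}}$, and $n_{j+1}$ is the sum of two independent copies of $n_j'$. Put $\sigma_j=\frac\sigma2(1+\frac1{j+1})$. For small $\sigma>0$ and large $\ell_0$,
\begin{equation}\label{eq:mgf}
\E\exp(\sigma_jn_j')\le1+\exp(-\sqrt{\ell_j}).
\end{equation}
For $j=0$ this follows from the Cauchy--Schwarz and Chernoff inequalities, because $\theta_0>\nu$. If it holds for $j-1$, then $\E\exp(\sigma_{j-1}n_j)\le4$, and so
\[
\E\exp(\sigma_jn_j')-1\le4\exp\bigl(-(\sigma_{j-1}-\sigma_j)\theta_j\ell_j\bigr)\le\exp(-\sqrt{\ell_j}).
\]
The last inequality holds for all $j\ge1$ once $\ell_0$ is large.

Let $\ell_*=\ell_{j_*}$ be the first $\ell_j$ that is at least $4\log^2P$. By \eqref{eq:mgf}, $\E n_j'\le(2/\sigma)\exp(-\sqrt{\ell_j})$, so $\Gamma_{j_*+1}$ is empty with high probability. Consider the sums of the widths of the points of $\Gamma\setminus\Gamma_{j_*+1}$ over the dyadic intervals of length $\ell_*$. They are independent and bounded by $K\ell_*^2$. Their mean is at most
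\[
\ell_*\Bigl(K\ell_0\nu+2K\sum_j\E n_j'\Bigr)\le C\ell_* .
\]
Hoeffding's inequality shows that, with high probability,
\begin{equation}\label{eq:widths}
\sum_{\omega\in\Gamma\cap B}y_\omega\le CY\qquad\text{for every arc $B$ of length $Y$.}
\end{equation}
With high probability all spacings of $\Gamma$ also exceed $P^{-2}$. We work on these events.

\paragraph{Auxiliary zeros.}
Write $|u|$ for the distance from $u$ to $P\Z$. Let $\Poi_v(u)$ be the $P$-periodization of $v/(\pi(u^2+v^2))$, and put $L(u,v)=\log|1-e((u+\imag v)/P)|$ for $v\ge0$. Then $L(\cdot,v)$ has mean zero, $L\le\log2$, and
\begin{equation}\label{eq:L}
L(\cdot,v)*\Poi_y=L(\cdot,v+y),\qquad\partial_vL=\pi\bigl(\Poi_v-1/P\bigr),\qquad|\partial_u^2L|\le\frac C{|u|^2+v^2}.
\end{equation}
The set $\Gamma_j\setminus\Gamma_{j+1}$ has at most $\theta_j\ell_j$ points in each dyadic interval of length $\ell_j$. The Poisson kernel of width $K\ell_j$ on $\R$ has total variation less than $1/(K\ell_j)$. Comparing sums with integrals gives $\sum_\omega\Poi_{y_\omega}(u-\omega)\le\tau_1$. Thus the density
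\[
\mu(u)=\lfloor\tau P\rfloor/P-\sum_{\omega\in\Gamma}\Poi_{y_\omega}(u-\omega)
\]
lies between a positive constant and one, and its total mass is the integer $\lfloor\tau P\rfloor-|\Gamma|$. Starting from zero, divide the circle into arcs $J$ of unit $\mu$-mass. Their lengths lie in $[1,C]$. Let $u_J$ be the $\mu$-centroid of $J$, and define
\[
p(z)=\prod_{\omega\in\Gamma}\bigl(1-z\,e(-\omega/P)\bigr)\prod_J\bigl(1-z\,e(-u_J/P)\bigr).
\]
This polynomial has degree $\lfloor\tau P\rfloor$. By \eqref{eq:L},
\[
\log|p(e((u+\imag v)/P))|=\sum_\omega\Delta_\omega+\sum_J\Delta_J,
\]
where
\begin{align*}
\Delta_\omega&=L(u-\omega,v)-L(u-\omega,v+y_\omega)=\pi\int_v^{v+y_\omega}\bigl(1/P-\Poi_{v'}(u-\omega)\bigr)\,dv',\\
\Delta_J&=L(u-u_J,v)-\int_JL(u-u',v)\mu(u')\,du' .
\end{align*}
Expanding about the centroid gives $|\Delta_J|\le C/(\operatorname{dist}(u,J)^2+v^2)$.

\paragraph{Proof of (1).}
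Take $v=0$. By \eqref{eq:widths}, $\sum_\omega\Delta_\omega\le\pi\sum_\omega y_\omega/P\le C$. The arcs at distance at least one from $u$ contribute $O(1)$ in total. There are $O(1)$ other arcs, and each has $\Delta_J\le C$ because $L(u,0)=\log(|u|/P)+O(1)$.

\paragraph{Proof of (2).}
Take $v=Y$. Then $\sum_J|\Delta_J|\le C$. Since $y_\omega\le Y$ and $\Poi_{v'}\le2\Poi_Y$ for $Y\le v'\le2Y$, \eqref{eq:widths} gives
\[
\sum_\omega\Delta_\omega\ge-2\pi\sum_\omega y_\omega\Poi_Y(u-\omega)\ge-C .
\]
The bound extends to the interior of the disk because $p$ has no zeros there.

\paragraph{Proof of (3).}
Fix $\omega\in\Gamma$. Let $q$ be $p$ without the factor of $\omega$ and without the factors of the $O(1)$ arcs within distance one of $\omega$. Each division replaces the coefficients by partial sums with unimodular weights, so $|q|\le P^{O(1)}$ on the unit circle. Take $(u,v)=(\omega,0)$. Using $L\le\log2$ for the terms left over from the removed factors,
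\[
\log|q(z_\omega)|\ge-C+\sum_{\omega'\ne\omega}\Delta_{\omega'}\ge-C-\frac12\sum_{\omega'\ne\omega}\sum_{k\in\Z}\log\Bigl(1+\frac{(K\ell_*)^2}{(\omega-\omega'-kP)^2}\Bigr).
\]
Each dyadic interval of length $\ell_*$ contains at most $\ell_*$ points, and the spacings exceed $P^{-2}$. The double sum is therefore $O(\ell_*\log P)=O(\log^3P)$. The polynomial $p_\omega=q/q(z_\omega)$ satisfies (3).\qed

\end{document}
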